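# Beyond the Product of Norms: Optimal Complexity and High-Probability Bounds for Sign-Type Optimizers under Heavy-Tailed Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** Yu et al. (2026) proved that SignSGD and Lion find an $\epsilon$-stationary point in $\ell_1$-norm with $O(\Delta\|\mathbf l\|_1\|\boldsymbol\sigma\|_1^q\epsilon^{-q-2})$ stochastic gradients. Here $\mathbf l$ and $\boldsymbol\sigma$ list the curvature and noise level of each coordinate, the noise has a finite $p$th moment, and $q=p/(p-1)$. We show that this bound is not optimal unless $\mathbf l$ and $\boldsymbol\sigma$ are aligned. Under the same assumptions, a softened sign update replaces $\|\mathbf l\|_1\|\boldsymbol\sigma\|_1^q$ by $\big(\sum_i(l_i\sigma_i^q)^{1/(q+1)}\big)^{q+1}$. This quantity is never larger and can be smaller by a polynomial factor in the dimension. A lower bound for all randomized algorithms shows that it is the optimal dimension-free constant. In the matrix setting we improve the bound for Muon through a weighted geometric mean of the curvature and noise matrices, which is optimal up to logarithmic factors. Finally, we prove that unmodified SignSGD, Lion, Muon and Muonlight attain their known leading term with high probability and with batch size one.

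**Keywords:** heavy-tailed noise, sign-based methods, minimax complexity, matrix geometric mean, high-probability convergence

## 1 Introduction

Language models are increasingly trained with sign-based optimizers. These include Lion (Chen et al., 2023), a descendant of SignSGD (Bernstein et al., 2018), and the matrix methods Muon (Jordan et al., 2024) and Muonlight (J. Liu et al., 2025). Gradient noise in these tasks is often modelled as having only a $p$th moment, $p\in(1,2]$. Throughout we write $q=p/(p-1)$, so that $q+2=\frac{3p-2}{p-1}$.

Yu et al. (2026) analyzed all four methods under anisotropic smoothness and noise conditions. In expectation, and up to lower-order terms, they obtained the sample complexity
$$O\big(\Delta\,L_0S_0^{\,q}\,\epsilon^{-(q+2)}\big).\tag{1}$$
Here $\Delta$ is the initial gap, $L_0$ is the total curvature and $S_0$ is the total noise, measured in $\ell_1$-norm or nuclear norm.

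The exponent in (1) is optimal, and later work proved tightness results for classes with a scalar smoothness constant. The assumptions behind (1) contain more information, however. The product $L_0S_0^q$ charges the noise in every direction against the curvature in every other direction, even when the noisy directions are flat.

> *What is the optimal sample complexity under these assumptions, and do the guarantees for sign-based optimizers hold with high probability?*

Our contributions are as follows.

- **Vectors.** We replace $L_0S_0^q$ by a constant $\mathcal K_{\rm vec}\le L_0S_0^q$, under the full assumptions of Yu et al. (Theorem 1). We also prove a matching lower bound (Theorem 2). For dense noise and curvature $l_i=i^{-2}$, the leading term improves by a factor of order $d$.
- **Matrices.** We obtain an analogous constant $\mathcal K_{\rm mat}\le L_0S_0^q$, without assuming that the curvature and noise matrices commute (Theorem 3). It is optimal up to a polylogarithmic factor in their relative condition number (Theorem 4).
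- **The original algorithms.** All four attain (1) with probability $1-\delta$, with no clipping and no mini-batches. The confidence level enters only through a logarithm in lower-order terms (Theorem 5).

## 2 Related Work

**Tightness of sign-based methods.** For $p=2$, Tao et al. (2026a,b) prove lower bounds of order (1) for SignSGD and Muon themselves, under $\ell_\infty$- or operator-norm smoothness. Hübler et al. (2026) and Zhang and Lin (2026) determine the complexity of Muon under a scalar nuclear-norm moment bound. These classes do not record how curvature is distributed across directions, so their lower bounds do not conflict with our results.

**Anisotropic curvature and noise.** The closest precursor of our constant is due to Jiang et al. (2024). For $p=2$ they prove an upper bound for AdaGrad involving $\|\mathbf l\|_1\|\boldsymbol\sigma\|_1^2$, and an AdaGrad-specific lower bound involving $(\sum_il_i^{1/3}\sigma_i^{2/3})^3$. They note that the two agree for aligned vectors. The second quantity is $\mathcal K_{\rm vec}$ at $p=2$. We extend it to every $p$, attain it, and show that it limits every algorithm. Our vector update is a preconditioned form of the coordinate-wise clipping of Zhang et al. (2020). Kim and Fan (2026) study Adam with a coordinate-wise stabilizer, using the sign-based rate as their benchmark.

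**High probability and batch size.** High-probability bounds under heavy tails are known for momentum with clipping (Cutkosky and Mehta, 2021; Sfyraki and Wang, 2025), and for large batches without momentum (Hübler et al., 2025; Kornilov et al., 2025). For unclipped momentum, the experiments of Hübler et al. (2025) cast doubt on a logarithmic dependence on $1/\delta$, and Omiya et al. (2026) record that no such guarantee was available. When the noise grows with the gradient at rate $S_1$, the analyses of Liu and Zhou (2025), Yu et al. (2026) and Zhang and Lin (2026) use batches of size $\Omega(S_1^q)$. To our knowledge, Theorem 5 is the first result to remove both restrictions.

## 3 Vector Optimizer: SoftSign

### 3.1 Notations and Assumptions

We set $1/0=\infty$. The symbols $O_p$ and $c_p>0$ involve constants depending only on $p$. The following assumptions are those of Yu et al., whose $(\mathbf l_0,\mathbf l_1,\boldsymbol\sigma_0,\boldsymbol\sigma_1)$ we write as $(\mathbf l,\mathbf l',\boldsymbol\sigma,\boldsymbol\sigma')$. Put
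$$L_0=\|\mathbf l\|_1,\qquad L_1=\|\mathbf l'\|_\infty,\qquad S_0=\|\boldsymbol\sigma\|_1,\qquad S_1=\|\boldsymbol\sigma'\|_\infty .$$

**Assumption 1.** $f$ is differentiable and $f(x_1)-f^*\le\Delta$, where $f^*=\inf f$ and $\Delta>0$.

**Assumption 2a.** Whenever $\|h\|_\infty\le1/L_1$,
$$|f(x+h)-f(x)-\langle\nabla f(x),h\rangle|\le\tfrac12\sum_{i=1}^d\big(l_i+l_i'|\nabla_if(x)|\big)h_i^2 .$$

**Assumption 3.** Given the history $\mathcal F_{t-1}$, the samples $g_t^1,\dots,g_t^B$ are independent with mean $\nabla f(x_t)$. Their average is denoted by $g_t$.

**Assumption 4a.** For all $i$ and $b$, $\ \mathbb E\big[|g^b_{t,i}-\nabla_if(x_t)|^p\mid\mathcal F_{t-1}\big]\le\sigma_i^p+(\sigma_i')^p|\nabla_if(x_t)|^p$.

We take $\mathbf l$ and $\boldsymbol\sigma$ to be positive, since zero entries may be raised by an arbitrarily small amount. Define
$$\mathcal K_{\rm vec}=\Big(\sum_i(l_i\sigma_i^q)^{\frac1{q+1}}\Big)^{q+1},\qquad k_i=\Big(\frac{l_i\sigma_i^q}{\mathcal K_{\rm vec}}\Big)^{\frac1{q+1}},$$
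so that $\sum_ik_i=1$. Hölder's inequality gives $\mathcal K_{\rm vec}\le L_0S_0^q$, with equality only when $\mathbf l$ and $\boldsymbol\sigma$ are proportional.

### 3.2 Convergence Theory for SoftSign

**Algorithm 1 (SoftSign).** Given a step size $\eta$, tolerances $e_i>0$ and caps $w_i\ge1$, iterate
$$x_{t+1,i}=x_{t,i}-\eta\,\operatorname{sign}(g_{t,i})\min\{w_i,\ |g_{t,i}|/e_i\}.$$

**Theorem 1.** *Let Assumptions 1, 2a, 3 and 4a hold. For any $\epsilon>0$ and any integer $B\ge\max\{1,(200S_1)^q\}$, set*
$$e_i=\frac\epsilon3\Big(k_i+\frac{l_i}{L_0}+\frac{\sigma_i}{S_0}\Big),\quad w_i=\max\Big\{1,\frac{(200\sigma_i/e_i)^q}{B}\Big\},\quad \eta=\min_i\frac{\min\{e_i/l_i,\,1/L_1\}}{50w_i},$$
*and $T=\lceil10\Delta/(\eta\epsilon)\rceil$. Then Algorithm 1 satisfies $\frac1T\sum_{t\le T}\mathbb E\|\nabla f(x_t)\|_1\le\epsilon$, and*
$$BT\le B+O_p\Big(\frac{\Delta\,\mathcal K_{\rm vec}}{\epsilon^{q+2}}+\frac{\Delta L_1S_0^q}{\epsilon^{q+1}}+\frac{B\Delta L_0}{\epsilon^2}+\frac{B\Delta L_1}{\epsilon}\Big).$$

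For large $T$ this is the rate $O\big((\Delta\mathcal K_{\rm vec}/(BT))^{\frac{p-1}{3p-2}}\big)$. Theorems 1 and 2 of Yu et al. give the same expression with $L_0S_0^q$ in place of $\mathcal K_{\rm vec}$, for the same order of batch size. The lower-order terms above also arise in their proof.

**Remark 1.** Suppose the noise is dense and the curvature is concentrated: $\sigma_i=1/d$ and $l_i=i^{-b}$ with $b>1$. Then $L_0S_0^q=\Theta(1)$. In contrast, $\mathcal K_{\rm vec}=\Theta(d^{1-b})$ for $b<q+1$, and $\mathcal K_{\rm vec}=\Theta(d^{-q})$ for $b>q+1$. The gain has a price. Algorithm 1 is tuned with the vectors $\mathbf l,\boldsymbol\sigma$ that define the class, whereas SignSGD uses only their norms.

### 3.3 Lower Bound

Like other dimension-free lower bounds, ours needs a high-dimensional space. The *$M$-fold refinement* of $(\mathbf l,\boldsymbol\sigma)$ replaces coordinate $i$ by $M$ coordinates with parameters $(l_i/M,\sigma_i/M)$. It leaves $L_0$, $S_0$ and $\mathcal K_{\rm vec}$ unchanged. An algorithm may be randomized, may query stochastic gradients anywhere, and may output any point $\hat x$.

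**Theorem 2.** *Fix positive $\mathbf l,\boldsymbol\sigma$, and let $\epsilon^2\sum_ik_i^2/l_i\le10^{-6}\Delta$. For every sufficiently large power of two $M$, there is a distribution over instances with the following properties. Each instance satisfies Assumptions 1, 2a, 3 and 4a for the $M$-fold refinement, with $L_1=S_1=0$. Every algorithm making*
$$N\le c_p\Big(\frac{\Delta\mathcal K_{\rm vec}}{\epsilon^{q+2}}+\frac{\Delta L_0}{\epsilon^2}\Big)$$
*queries has $\mathbb E\|\nabla f(\hat x)\|_1\ge2\epsilon$.*

For $L_1=S_1=0$, Theorems 1 and 2 therefore determine the dimension-free minimax complexity of every profile $(\mathbf l,\boldsymbol\sigma)$. For general $L_1,S_1$ they determine its leading term.

## 4 Matrix Optimizer: Ellipsoidal SoftSign

### 4.1 Notations and Assumptions

For $X\in\mathbb R^{m\times n}$, write $|X|_{\rm m}=(XX^\top)^{1/2}$ and $\|X\|_A^2=\operatorname{tr}(X^\top AX)$. The positive definite $m\times m$ matrices $\mathbf L,\mathbf V$ stand for $|\mathbf L_0|_{\rm m},|\mathbf V_0|_{\rm m}$ of Yu et al., and $\mathbf L',\mathbf V'$ stand for their $\mathbf L_1,\mathbf V_1$. In this setting
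$$L_0=\operatorname{tr}\mathbf L,\qquad L_1=\|\mathbf L'\|_{\rm op},\qquad S_0=\operatorname{tr}\mathbf V,\qquad S_1=\|\mathbf V'\|_{\rm op}.$$
We keep Assumptions 1 and 3, writing $G_t$ for the averaged gradient.

**Assumption 2b.** Let $\mathbf L(X)=\mathbf L+|\nabla f(X)\mathbf L'^\top|_{\rm m}$. Whenever $\|H\|_{\rm op}\le1/L_1$,
$$\|\nabla f(X+H)-\nabla f(X)\|_{\mathbf L(X)^{-1}}\le\|H\|_{\mathbf L(X)}.$$

**Assumption 4b.** $\ \mathbb E\big[S_0^{p/2}\|G_t^b-\nabla f(X_t)\|^p_{\mathbf V^{-1}}\mid\mathcal F_{t-1}\big]\le S_0^p+|\langle\mathbf V',\nabla f(X_t)\rangle|^p$.

Let $\vartheta=2/(q+2)$. The new constant is defined through the trace of a weighted geometric mean:
$$K=\operatorname{tr}\Big(\mathbf V^{1/2}\big(\mathbf V^{-1/2}\mathbf L\mathbf V^{-1/2}\big)^{\vartheta}\mathbf V^{1/2}\Big),\qquad\mathcal K_{\rm mat}=K^{1+q/2}S_0^{\,q/2}.$$

Write $\mathbf V^{-1/2}\mathbf L\mathbf V^{-1/2}=Q\operatorname{diag}(\mu)Q^\top$ with $Q$ orthogonal, and let $\chi=\max_i\mu_i/\min_i\mu_i$. Let $v_i$ be the squared length of column $i$ of $\mathbf V^{1/2}Q$. Put $l_i=\mu_iv_i$ and $R=\mathbf V^{1/2}Q\operatorname{diag}(v)^{-1/2}$. The columns $R_i$ of $R$ are unit vectors, and
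$$\mathbf L=R\operatorname{diag}(l)R^\top,\quad\mathbf V=R\operatorname{diag}(v)R^\top,\quad L_0=\sum_il_i,\quad S_0=\sum_iv_i,\quad K=\sum_il_i^\vartheta v_i^{1-\vartheta}.\tag2$$
By Hölder's inequality, $\mathcal K_{\rm mat}\le L_0S_0^q$, with equality only when $\mathbf L$ and $\mathbf V$ are proportional.

### 4.2 Convergence Theory for Ellipsoidal SoftSign

**Algorithm 2 (Ellipsoidal SoftSign).** Let $P=\sqrt\epsilon\,R\operatorname{diag}(e)^{1/2}$ and $W=\operatorname{diag}(w)$. Let $\phi$ be the Frobenius projection onto $\{Z:\|W^{-1}Z\|_{\rm F}\le1\}$. Iterate
$$X_{t+1}=X_t-\eta\epsilon\,P^{-\top}\phi(P^{-1}G_t).$$
No orthogonalization is involved. The projection multiplies row $i$ by $w_i^2/(w_i^2+\gamma)$, where $\gamma\ge0$ is the smallest value that makes the result feasible.

**Theorem 3.** *Let Assumptions 1, 2b, 3 and 4b hold, and put $\kappa=\chi^{q/2}$. Suppose that $\epsilon L_1\kappa^2\le\lambda_{\min}(\mathbf L)$ and $B\ge\max\{1,(350\kappa^3S_1)^q\}$. Set*
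$$e_i=\frac\epsilon3\Big(\frac{l_i^\vartheta v_i^{1-\vartheta}}K+\frac{l_i}{L_0}+\frac{v_i}{S_0}\Big),\quad s_i=\sqrt{\frac{v_iS_0}{\epsilon e_i}},\quad w_i=\max\Big\{1,\frac{(200s_i)^q}B\Big\},\quad\eta=\min_i\frac{e_i}{50w_il_i},$$
*and $T=\lceil10\Delta/(\eta\epsilon)\rceil$. Then Algorithm 2 satisfies $\frac1T\sum_{t\le T}\mathbb E\|\nabla f(X_t)\|_*\le\epsilon$, and*
$$BT\le B+O_p\Big(\frac{\Delta\,\mathcal K_{\rm mat}}{\epsilon^{q+2}}+\frac{B\Delta L_0}{\epsilon^2}\Big).$$

**Remark 2.** If $L_1=S_1=0$, the theorem holds for every $\epsilon$ with $B=1$. Otherwise the conditioning affects the range of $\epsilon$ and the batch size, which it does not for Muon, but it never affects the leading term. For $\mathbf V=I/m$ and $\mathbf L$ with eigenvalues $i^{-b}$, $b>1+q/2$, the leading term improves on that of Yu et al. by a factor $\Theta(m^{q/2})$.

### 4.3 Lower Bound

No refinement is needed here, because the number of columns is free.

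**Theorem 4.** *Fix $\mathbf L,\mathbf V,\Delta$. For all sufficiently small $\epsilon$, and then all sufficiently large $n$, there is a distribution over instances satisfying Assumptions 1, 2b, 3 and 4b with $L_1=S_1=0$, on which every algorithm making*
$$N\le\frac{c_p}{(1+\log_2\chi)^{1+q/2}}\cdot\frac{\Delta\,\mathcal K_{\rm mat}}{\epsilon^{q+2}}$$
*queries has $\mathbb E\|\nabla f(\hat X)\|_*\ge2\epsilon$.*

## 5 High-Probability Theory for SignSGD, Lion, Muon and Muonlight

Let $(\|\cdot\|,\|\cdot\|_\star,\operatorname{sgn})$ denote $(\ell_\infty,\ell_1,\operatorname{sign})$ for vectors. For matrices it denotes the operator norm, the nuclear norm and the exact matrix sign. All four optimizers have the form
$$d_t=(1-\omega)m_{t-1}+\omega g_t,\qquad m_t=\beta m_{t-1}+(1-\beta)g_t,\qquad x_{t+1}=x_t-\eta\big(\operatorname{sgn}(d_t)+\lambda x_t\big),\tag3$$
with $m_0\in\{0,g_1\}$.

- SignSGD and Muon have $\omega=1-\beta$ and $\lambda=0$.
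- Lion has $\beta=\beta_2$ and $\omega=1-\beta_1$.
- Muonlight has $\beta=\beta_2$ and, by scale invariance of the matrix sign, $\omega=\frac{(1+\beta_1)(1-\beta)}{\beta_1+1-\beta}$. This is at most $3(1-\beta)$ for $\beta_1\in[\frac12,1]$.

**Theorem 5.** *Let Assumptions 1 and 3 hold with $B=1$, together with either 2a and 4a or 2b and 4b. Given $\epsilon>0$ and $\delta\in(0,1)$, put*
$$w=\max\Big\{2,\Big\lceil\big(24000(S_0/\epsilon+S_1)\big)^q\Big\rceil\Big\},\qquad\bar H=\epsilon+\sqrt{6L_0\Delta}+6L_1\Delta,$$
*and take any*
$$T\ge w\max\Big\{38400\,\Delta\Big(\frac{L_0}{\epsilon^2}+\frac{L_1}\epsilon\Big),\ \frac{252\,\bar H}{\epsilon}\log\frac{3w}\delta\Big\}.$$
*Run (3) with $\beta=1-1/w$, $\ \eta=12\Delta/(\epsilon T)$ and $0\le\omega\le\min\{1,3w^{-1/q}\}$. Let the weight decay satisfy $0\le\lambda\le(1-2^{-1/T})/\eta$ and $\lambda\|x_1\|\le1/3$. Then, with probability at least $1-\delta$,*
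$$\frac1T\sum_{t=1}^T\|\nabla f(x_t)\|_\star\le\epsilon .$$

The conditions on the weight decay are those of Yu et al. As $\epsilon\to0$, the required number of samples is (1) plus a term of order $\epsilon^{-(q+1)}\log\frac1{\epsilon\delta}$. Applying Markov's inequality to their bound would instead multiply all of (1) by $\delta^{-(q+2)}$.

## 6 How the Soft Sign Works

### 6.1 One Window per Direction

Momentum with window $w$ makes an error of about $\eta wl_i+\sigma_iw^{-1/q}$ in coordinate $i$. Optimizing one common $w$ leads to (1), while optimizing each $w_i$ separately suggests $\mathcal K_{\rm vec}$. Separate momentum parameters do not readily deliver this, because the curvature of one coordinate also makes the gradients of the others drift.

Our algorithms store no gradients. The window $w_i$ becomes a cap on the step, and the averaging takes place in the iterates. The following lemma controls the resulting bias and second-order cost in both settings.

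**Lemma 1.** *Let $W$ be a symmetric operator on a Euclidean space with norm $|\cdot|$. Let its extreme eigenvalues be $1\le w_-\le w_+$, and let $\kappa\ge w_+/w_-$. Let $\phi$ be the projection onto $\mathcal C=\{z:|W^{-1}z|\le1\}$. Suppose that $a$ is fixed, $\mathbb E\xi=0$, and*
$$\mathbb E|W^{-1/q}\xi|^p\le\tfrac1{100}\big(1+w_+^{1-p}(|a|/\kappa^2)^p\big).$$
*Then*
$$\mathbb E\Big[\langle a,\phi(a+\xi)\rangle-\tfrac1{100}\big(1+|a|/\kappa^2\big)\,|W^{-1/2}\phi(a+\xi)|^2\Big]\ge\frac{|a|}5-\frac1{10}.$$

### 6.2 Outliers Do Logarithmic Damage

Theorem 5 rests on a different observation. A sign step has bounded length, and momentum forgets geometrically. An outlier of relative size $y$ therefore spoils only $O(w\log(1+y))$ steps. The exponential of $\log(1+y)$ is $1+y$, so a first-moment bound on the noise gives an exponential-moment bound on the damage.

## 7 Conclusion

Under anisotropic heavy-tailed noise, the complexity depends on how curvature and noise overlap, and the product of their norms can overstate it substantially. We identified the optimal leading term for vectors, and for matrices up to logarithms. We also showed that the standard sign-based optimizers need neither clipping nor batching to succeed with high probability. It remains open to attain the new constants without knowing the profiles, and to close the logarithmic gap between Theorems 3 and 4.

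## Appendix A. Analysis for SoftSign and Ellipsoidal SoftSign

We use the von Bahr–Esseen inequality in Euclidean space (Hübler et al., 2025, Lemma 10). For independent centered $\xi_1,\dots,\xi_B$, it gives
$$\mathbb E\Big|\frac1B\sum_b\xi_b\Big|^p\le2B^{1-p}\max_b\mathbb E|\xi_b|^p.\tag4$$
The identity $p/q=p-1$ is used without comment.

### A.1 Proof of Lemma 1

Write $\alpha=|a|$, $\nu=|W^{-1/q}\xi|$ and $\bar\nu=\mathbb E\nu^p$. Abbreviate $\phi(a+\xi)$ to $\phi$.

**Case 1: $\alpha\le\kappa w_+$.** Put $b=\min\{\alpha,w_-\}$. Then $\alpha/\kappa^2\le b\le w_+$, so $\bar\nu\le(1+b)/100$.

*Splitting the noise.* Let $\xi'$ be the component of $\xi$ in the eigenspaces of $W$ with eigenvalue at least $(2\nu)^p$, and let $\xi''=\xi-\xi'$. Both vanish if $\nu=0$. Comparing eigenvalues gives
$$|W^{-1}\xi'|\le\tfrac12,\qquad|W^{-1/2}\xi'|^2\le(2\nu)^{p-2}\nu^2\le\nu^p,\qquad|\xi''|\le(2\nu)^{p-1}\nu\le2\nu^p.$$
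Decompose $\phi=\xi'+u+r$, where
$$u=\phi(a+\xi')-\xi',\qquad r=\phi(a+\xi)-\phi(a+\xi').$$
Projections are nonexpansive, so $|r|\le|\xi''|$.

*The first-order term.* The vector $u$ is the projection of $a$ onto $\mathcal C-\xi'$. This set contains $\frac12\mathcal C$, and hence the ball of radius $w_-/2$ about the origin. In particular $|u|\le\alpha$.

Moreover, $u$ maximizes $\langle a,\cdot\rangle-\frac12|\cdot|^2$ over this set. Comparison with the vector of length $b/2$ in the direction of $a$ gives $\langle a,u\rangle\ge\alpha b/2-b^2/8\ge\frac38\alpha b$. Since $\mathbb E\xi'=-\mathbb E\xi''$,
$$\mathbb E\langle a,\phi\rangle\ge\tfrac38\alpha b-2\alpha\,\mathbb E|\xi''|\ge\tfrac38\alpha b-4\alpha\bar\nu.$$

*The second-order term.* The vector $y=u+r=\phi-\xi'$ satisfies $|W^{-1}y|\le\frac32$. Thus $|W^{-1/2}y|^2\le|y|\,|W^{-1}y|\le\frac32(\alpha+2\nu^p)$, and
$$\mathbb E|W^{-1/2}\phi|^2\le2\bar\nu+3(\alpha+2\bar\nu)=3\alpha+8\bar\nu.$$

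*Combining.* Using $(1+b)^2\le2+2\alpha b$, the expectation in the lemma is at least
$$\tfrac38\alpha b-0.07\,\alpha(1+b)-0.0008\,(1+b)^2\ \ge\ 0.3\,\alpha b-0.07\,\alpha-0.002 .$$
Finally $\alpha b\ge\alpha\min\{\alpha,1\}\ge\alpha-\frac14$. This gives the lower bound $0.23\alpha-0.077\ge\alpha/5-1/10$.

**Case 2: $\alpha>\kappa w_+$.** Here
$$\mathbb E|\xi|\le w_+^{1/q}\bar\nu^{1/p}\le\tfrac1{10}\big(w_+^{1/q}+\alpha/\kappa^2\big)\le\frac{\alpha}{5\kappa}.$$
The function $h(z)=\max_{u\in\mathcal C}\{\langle z,u\rangle-\frac12|u|^2\}$ is convex. It satisfies $\langle z,\phi(z)\rangle\ge h(z)$ and $h(a)\ge\alpha w_--w_-^2/2\ge\alpha w_-/2$. Jensen's inequality and $|\phi|\le w_+\le\kappa w_-$ give
$$\mathbb E\langle a,\phi\rangle\ge h(a)-w_+\mathbb E|\xi|\ge0.3\,\alpha w_-.$$
Also $|W^{-1/2}\phi|^2\le w_+$, so the subtracted term is at most $(\alpha+\alpha w_-)/100\le0.02\,\alpha w_-$. The difference is at least $\alpha/5$. ∎

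### A.2 Proof of Theorem 1

Condition on $\mathcal F_{t-1}$. Put $a_i=\nabla_if(x_t)/e_i$ and $\xi_i=g_{t,i}/e_i-a_i$. Coordinate $i$ moves by $-\eta\phi_i$, where $\phi_i$ is the projection of $a_i+\xi_i$ onto $[-w_i,w_i]$. By (4) and the choice of $w_i$ and $B$,
$$\mathbb E|w_i^{-1/q}\xi_i|^p\le2(Bw_i)^{1-p}\big((\sigma_i/e_i)^p+S_1^p|a_i|^p\big)\le\tfrac1{100}\big(1+w_i^{1-p}|a_i|^p\big).$$

Since $\eta w_i\le1/L_1$, Assumption 2a applies and gives
$$f(x_t)-f(x_{t+1})\ge\sum_i\eta e_i\Big[a_i\phi_i-\frac\eta2\Big(\frac{l_i}{e_i}+L_1|a_i|\Big)\phi_i^2\Big]\ge\sum_i\eta e_i\Big[a_i\phi_i-\frac{1+|a_i|}{100}\cdot\frac{\phi_i^2}{w_i}\Big].$$
Apply Lemma 1 to each coordinate with $\kappa=1$. Because $\sum_ie_i=\epsilon$,
$$\mathbb E[f(x_t)-f(x_{t+1})\mid\mathcal F_{t-1}]\ge\eta\Big(\frac{\|\nabla f(x_t)\|_1}5-\frac\epsilon{10}\Big).\tag5$$
Summing over $t$ bounds the average expected gradient norm by $5\Delta/(\eta T)+\epsilon/2\le\epsilon$.

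It remains to count samples. We have $BT\le B+\frac{10\Delta}{\epsilon}\cdot\frac B\eta$, where
$$\frac B\eta=50\max_i\Big(\max\{B,(200\sigma_i/e_i)^q\}\cdot\max\{l_i/e_i,L_1\}\Big).$$
The three summands of $e_i$ give, respectively,
$$\frac{l_i\sigma_i^q}{e_i^{q+1}}\le\Big(\frac3\epsilon\Big)^{q+1}\mathcal K_{\rm vec},\qquad\frac{l_i}{e_i}\le\frac{3L_0}\epsilon,\qquad\frac{\sigma_i}{e_i}\le\frac{3S_0}\epsilon.$$
Substituting these into the four possible products proves the bound. ∎

### A.3 Proof of Theorem 3

**Preliminaries.** The ratio $e_i/v_i$ is a fixed positive combination of $\mu_i^\vartheta$, $\mu_i$ and $1$. Hence $\max_is_i^2/\min_is_i^2\le\chi$, and $w_+/w_-\le\kappa$.

Condition on $\mathcal F_{t-1}$. Put $\nabla=\nabla f(X_t)$, $a=P^{-1}\nabla$ and $\xi=P^{-1}(G_t-\nabla)$, and let $|\cdot|$ be the Frobenius norm. The columns of $R$ are unit vectors, so $|P|=\epsilon$ and $\|\nabla\|_*\le\epsilon|a|$.

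**Noise.** By (2), $P^\top\mathbf V^{-1}P=S_0\operatorname{diag}(s)^{-2}$. With $\Gamma=\max_is_iw_i^{-1/q}$, this yields $|W^{-1/q}\xi|\le\Gamma S_0^{-1/2}\|G_t-\nabla\|_{\mathbf V^{-1}}$. Assumption 4b and (4) then give
$$\mathbb E|W^{-1/q}\xi|^p\le2(B^{-1/q}\Gamma)^p\Big(1+\big(S_1\epsilon|a|/S_0\big)^p\Big).$$
For the first summand, use $B^{-1/q}\Gamma\le1/200$. For the second, $s_i\le\sqrt3S_0/\epsilon$ implies
$$B^{-1/q}\Gamma S_1\epsilon/S_0\le\sqrt3\,S_1B^{-1/q}(\kappa/w_+)^{1/q}\le\frac{w_+^{-1/q}}{200\kappa^2}.$$
The hypothesis of Lemma 1 follows.

**Curvature.** Let $D=X_t-X_{t+1}=\eta\epsilon P^{-\top}\phi$ and $\lambda_0=\lambda_{\min}(\mathbf L)$. Since $P^{-1}\mathbf LP^{-\top}=\operatorname{diag}(l_i/(\epsilon e_i))$,
$$\langle\nabla,D\rangle=\eta\epsilon\langle a,\phi\rangle,\qquad\|D\|_{\mathbf L}^2\le\frac{\eta\epsilon}{50}|W^{-1/2}\phi|^2\le\frac{\eta\epsilon w_+}{50}.$$
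Summing $\eta w_il_i\le e_i/50$ over $i$ gives $\eta w_+\le\kappa\epsilon/(50L_0)$. Therefore
$$\|D\|_{\rm op}\le\frac{\|D\|_{\mathbf L}}{\sqrt{\lambda_0}}\le\frac{\sqrt\kappa\,\epsilon}{50\lambda_0}\le\frac1{L_1}.$$
Moreover $\mathbf L(X_t)\preceq(1+L_1\epsilon|a|/\lambda_0)\mathbf L\preceq(1+|a|/\kappa^2)\mathbf L$.

Integrating Assumption 2b along a segment gives, for $\|H\|_{\rm op}\le1/L_1$,
$$|f(X+H)-f(X)-\langle\nabla f(X),H\rangle|\le\tfrac12\|H\|^2_{\mathbf L(X)}.\tag6$$
Consequently
$$f(X_t)-f(X_{t+1})\ge\eta\epsilon\Big[\langle a,\phi\rangle-\tfrac1{100}(1+|a|/\kappa^2)|W^{-1/2}\phi|^2\Big].$$
Lemma 1 and $\epsilon|a|\ge\|\nabla\|_*$ give (5) in nuclear norm, and the guarantee follows as before.

**Sample count.** We have $B/\eta=50\max_i\big(\max\{B,(200s_i)^q\}\,l_i/e_i\big)$. Here $l_i/e_i\le3L_0/\epsilon$, and
$$\frac{s_i^ql_i}{e_i}=\Big(\frac{S_0}\epsilon\Big)^{q/2}\Big(\frac{l_i^\vartheta v_i^{1-\vartheta}}{e_i}\Big)^{1+q/2}\le\frac{3^{1+q/2}\,\mathcal K_{\rm mat}}{\epsilon^{q+1}}.\qquad∎$$

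## Appendix B. Analysis for the Lower Bounds

We use the chain function of Carmon et al. (2020) and the Bernoulli masking of Arjevani et al. (2023). Embedding the chain through sign vectors and $\tanh$, with two masked coordinates, also appears in Zhang and Lin (2026), who credit the encoding to Jin. What is specific to our argument is a direct sum of chains whose lengths and masking probabilities are matched to the profile.

### B.1 Technical Lemmas

Let $\Psi(t)=\exp(1-(2t-1)^{-2})$ for $t>\frac12$, and $\Psi(t)=0$ otherwise. Let $\Phi(t)=\sqrt e\int_{-\infty}^te^{-s^2/2}ds$. On $\mathbb R^J$ define the smooth function
$$F(y)=-\Psi(1)\Phi(y_1)+\sum_{j=2}^J\big[\Psi(-y_{j-1})\Phi(-y_j)-\Psi(y_{j-1})\Phi(y_j)\big].$$
The following facts are from Carmon et al. (2020, Lemmas 2 and 3) and Arjevani et al. (2023, Lemma 2).

- **(F1)** $F(0)-\inf F\le12J$, $\ \|\nabla^2F\|_{\rm op}\le152$ and $\|\nabla F\|_\infty\le23$.
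- **(F2)** If $|y_J|<1$, then some $j$ has $|y_j|<1$ and $|\partial_jF(y)|>1$.

Let $r(y)=\max\{j:|y_j|>\frac12\}$, with $\max\emptyset=0$. The formula for $F$ gives one more fact.

- **(F3)** Let $r=r(y)$. Then $\nabla F(y)$ is supported on the first $r+1$ coordinates and is determined by $y_1,\dots,y_{r+1}$. Its coordinates $j<r$ are determined by $y_1,\dots,y_r$.

Take an $M\times M$ Hadamard matrix, and form $J$ disjoint groups of $\lfloor M/J\rfloor$ columns. Draw $u_j\in\{\pm1\}^M$ uniformly from group $j$, independently over $j$. Let $\Lambda=20000J^2$, and let $\psi(t)=\Lambda\tanh(t/\Lambda)$ act entrywise. Define
$$y_j(x)=\tfrac1M\langle u_j,\psi(x)\rangle,\qquad h(x)=F(y(x))+\frac{\|x\|_2^2}{8M}.$$
Then
$$M\nabla h(x)=\psi'(x)\odot b+x/4,\qquad b=\sum_j\partial_jF(y(x))\,u_j,\qquad\|b\|_\infty\le23J.\tag7$$
The oracle draws a fresh $\zeta\sim\mathrm{Bernoulli}(\pi)$. It returns the gradient given by (7), with each $\partial_jF$ for $j\ge r(y(x))$ multiplied by $\zeta/\pi$.

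**Lemma 2.** *(i) $h(0)-\inf h\le12J$ and $\|\nabla^2h\|_{\rm op}\le153/M$.*

*(ii) The oracle is unbiased, and each entry of its error is at most $46|\zeta/\pi-1|/M$ in absolute value. Moreover $(\mathbb E|\zeta/\pi-1|^p)^{1/p}\le2\pi^{-1/q}$, and the error is zero if $\pi=1$.*

*(iii) If $r(y(x))<J$, then $\|\nabla h(x)\|_1>\frac12$.*

*Proof.* (i) The gap follows from (F1). The $u_j$ are orthogonal, so the Jacobian of $y$ has squared operator norm at most $1/M$. Also $|\psi''|\le1/\Lambda$. Hence $M\|\nabla^2h\|_{\rm op}\le152+23J/\Lambda+\frac14\le153$.

(ii) By (F3), at most two nonzero partial derivatives are masked, and each is bounded by $23$. Also $\mathbb E|\zeta/\pi-1|^p\le\pi^{1-p}+1\le2\pi^{1-p}$.

(iii) Suppose that $\|\nabla h(x)\|_1\le\frac12$. Then (7) gives $\|x\|_1/M\le94J$. Take $j$ from (F2). Define $z_a=u_{j,a}\psi(x_a)/x_a$, reading the ratio as $1$ when $x_a=0$. Then $\|z\|_\infty\le1$.

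For all $t$ we have $1\ge\psi'(t)\psi(t)/t\ge\psi'(t)^2\ge1-2|t|/\Lambda$. Since $\langle u_j,b\rangle/M=\partial_jF$,
$$\big|\langle z,\nabla h(x)\rangle-\partial_jF-y_j/4\big|\le23J\cdot\frac2\Lambda\cdot94J<\frac14.$$
Thus $|\langle z,\nabla h(x)\rangle|>\frac12$, a contradiction. ∎

**Lemma 3.** *Let $J\ge4N\pi$, and let $M$ be sufficiently large in terms of $N$ and $J$. Every algorithm making $N$ queries has $\mathbb E\|\nabla h(\hat x)\|_1\ge\frac14$. This remains true if the algorithm is given all the masks $\zeta_t$ and other side information, provided these are jointly independent of $(u_j)$.*

*Proof.* Condition on the seed, the side information and the masks. Write $x_{N+1}=\hat x$ and $c_t=\sum_{s<t}\zeta_s$. Consider a shadow run in which answer $t$ is computed with $u_j$ replaced by $0$ for all $j>c_{t+1}$. Its $t$th point $\tilde x_t$ is independent of every $u_j$ with $j>c_t$.

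By Parseval's identity, for any $x$ at most $4\Lambda^2$ Hadamard columns $u$ satisfy $|\langle u,\psi(x)\rangle|/M>\frac12$. So the event
$$r(y(\tilde x_t))\le c_t\quad\text{for all }t\le N+1$$
fails with probability at most $4\Lambda^2J(N+1)/\lfloor M/J\rfloor$. For large $M$ this is at most $\frac14$.

On this event, (F3) shows that the true and shadow answers at $\tilde x_t$ agree. Indeed, both are determined by $u_1,\dots,u_{c_t}$ if $\zeta_t=0$, and by $u_1,\dots,u_{c_t+1}$ if $\zeta_t=1$. By induction the two runs coincide.

Markov's inequality gives $\Pr(c_{N+1}\ge J)\le\frac14$. Hence $r(y(\hat x))<J$ with probability at least $\frac12$, and Lemma 2(iii) finishes the proof. ∎

### B.2 Proof of Theorem 2

Let $N$ be the query budget, and let $e_i>0$ satisfy $\sum_ie_i=\epsilon$. Set
$$\gamma_i=1224\,e_i/l_i,\qquad\pi_i=\min\{1,(736e_i/\sigma_i)^q\},\qquad J_i=1+\lfloor4N\pi_i\rfloor.$$
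Take independent copies $h_i$ of the construction, with parameters $(J_i,\pi_i)$. For $x=(x^{(1)},\dots,x^{(d)})\in\mathbb R^{dM}$, with initial point $0$, define
$$f(x)=\sum_i8e_i\gamma_i\,h_i\big(x^{(i)}/\gamma_i\big),\tag8$$
and scale the oracles accordingly.

By Lemma 2, block $i$ has Hessian norm at most $l_i/M$, and each of its noise entries has $L^p$-norm at most $\sigma_i/M$. Lemma 3, applied to each block, gives $\mathbb E\|\nabla f(\hat x)\|_1\ge\sum_i2e_i=2\epsilon$.

It remains to check Assumption 1. We have
$$f(0)-f^*\le117504\sum_i(1+4N\pi_i)\,\frac{e_i^2}{l_i}.\tag9$$
We use one of two allocations.

- For $e_i=\epsilon k_i$, we have $\sum_i\pi_ie_i^2/l_i\le736^q\epsilon^{q+2}/\mathcal K_{\rm vec}$.
- For $e_i=\epsilon l_i/L_0$, we have $\sum_i\pi_ie_i^2/l_i\le\epsilon^2/L_0$.

In both cases $\sum_ie_i^2/l_i\le10^{-6}\Delta$, because $1/L_0\le\sum_ik_i^2/l_i$ by Cauchy–Schwarz. Choose the allocation corresponding to the larger term in the theorem. For small enough $c_p$, the right side of (9) is at most $\Delta$. ∎

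### B.3 Proof of Theorem 4

Group the $\mu_i$ into at most $1+\log_2\chi$ intervals of the form $[\mu,2\mu)$. By (2), $K=\sum_i\mu_i^\vartheta v_i$. So for some group $I$ with left endpoint $\mu$, the number $\tau=\sum_{i\in I}v_i$ satisfies
$$(2\mu)^\vartheta\tau\ge K/(1+\log_2\chi).\tag{10}$$
The matrix $A=\sum_{i\in I}v_iR_iR_i^\top$ has trace $\tau$, and it satisfies $A\preceq\mathbf V$ and $\mu A\preceq\mathbf L$. Write $A=\sum_i\tau_io_io_i^\top$, with orthonormal $o_i$ and $\tau_i>0$.

Give each $o_i$ its own block $X^{(i)}$ of $M$ columns of $X$. Define $f$ by (8), with
$$x^{(i)}=\sqrt M\,X^{(i)\top}o_i,\qquad e_i=\frac{\epsilon\tau_i}\tau,\qquad\gamma_i=\frac{1224\,e_i}{\mu\tau_i}.$$
All blocks share one mask, with $\pi=\min\{1,(736\epsilon/\sqrt{\tau S_0})^q\}$. All have length $J=1+\lfloor4N\pi\rfloor$.

**Smoothness.** By Lemma 2(i), $|\nabla^2f[H,H]|\le\sum_i\mu\tau_i\|H^\top o_i\|_2^2\le\|H\|_{\mathbf L}^2$. Since the Hessian is symmetric, this implies Assumption 2b.

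**Noise.** The error is $\sum_io_iz_i^\top$, where the $z_i$ have disjoint supports and $\|z_i\|_2\le368e_i|\zeta/\pi-1|$. From $\tau_io_io_i^\top\preceq\mathbf V$ we get $o_i^\top\mathbf V^{-1}o_i\le1/\tau_i$. So the $\mathbf V^{-1}$-norm of the error is at most $368\epsilon\tau^{-1/2}|\zeta/\pi-1|$. Its $L^p$-norm is at most $\sqrt{S_0}$, which is Assumption 4b.

**Gradient.** The gradient is a sum of rank-one matrices with mutually orthogonal row spaces and mutually orthogonal column spaces. Hence
$$\|\nabla f\|_*=\sum_i8e_i\sqrt M\|\nabla h_i\|_2\ge\sum_i8e_i\|\nabla h_i\|_1.$$
By Lemma 3, its expectation at the output is at least $2\epsilon$.

**Gap.** As in (9), the gap is at most $117504(1+4N\pi)\epsilon^2/(\mu\tau)$. For small $\epsilon$, this is at most $\Delta$ whenever $N\le c_p\Delta\,\mu\tau^{1+q/2}S_0^{q/2}\epsilon^{-q-2}$. Finally, (10) gives
$$\mu\tau^{1+q/2}\ge\tfrac12\big(K/(1+\log_2\chi)\big)^{1+q/2}.\qquad∎$$

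## Appendix C. Analysis for SignSGD, Lion, Muon and Muonlight

### C.1 Technical Lemmas

Put $\ell(x)=L_0+L_1\|\nabla f(x)\|_\star$ and $E_x(h)=f(x+h)-f(x)-\langle\nabla f(x),h\rangle$. Assumption 2a, or (6) in the matrix case, gives
$$|E_x(h)|\le\tfrac12\ell(x)\|h\|^2\qquad\text{for }\|h\|\le1/L_1.\tag{11}$$

**Lemma 4.** *(i) If $\|h\|\le1/(2L_1)$, then $\|\nabla f(x+h)-\nabla f(x)\|_\star\le4\ell(x)\|h\|$.*

*(ii) If $f(x)-f^*\le3\Delta$, then $\|\nabla f(x)\|_\star+\epsilon\le\bar H$.*

*Proof.* (i) Call the left side $D$. For $\|k\|=\|h\|$,
$$\langle\nabla f(x+h)-\nabla f(x),k\rangle=E_x(h+k)-E_x(h)-E_{x+h}(k).$$
Use (11) and $\ell(x+h)\le\ell(x)+L_1D$, and maximize over $k$. This gives $D\le3\ell(x)\|h\|+D/4$.

(ii) Let $G=\|\nabla f(x)\|_\star$. A sign step of length $G/\ell(x)\le1/L_1$ in (11) shows that $G^2\le6\Delta(L_0+L_1G)$. Hence $G\le\sqrt{6L_0\Delta}+6L_1\Delta$. ∎

We also use two known inequalities.

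- Martingale differences $\xi_k$ in a Euclidean space satisfy $\mathbb E|\sum_k\xi_k|\le2\sqrt2\,\mathbb E[(\sum_k|\xi_k|^p)^{1/p}]$ (Liu and Zhou, 2025). This also follows from the nuclear-norm inequality of Yu et al. with $m=1$.
- Nonnegative adapted $z_k$ satisfy $\mathbb E[(\sum_kz_k)^{1/p}]\le2\,\mathbb E[(\sum_k\mathbb E[z_k\mid\mathcal F_{k-1}])^{1/p}]$ (Burkholder, 1973, Theorem 20.1).

Together they give
$$\mathbb E\Big|\sum_k\xi_k\Big|\le6\,\mathbb E\Big[\Big(\sum_k\mathbb E\big[|\xi_k|^p\mid\mathcal F_{k-1}\big]\Big)^{1/p}\Big].\tag{12}$$

### C.2 Proof of Theorem 5

Write $\nabla_t=\nabla f(x_t)$, $\ \xi_t=g_t-\nabla_t$ and $H_t=\|\nabla_t\|_\star+\epsilon$. Let $\theta=1/400$ and $\iota=\log(3w/\delta)$. The parameters satisfy
$$8\eta w\Big(\frac{L_0}\epsilon+L_1\Big)\le\theta,\qquad60\,w^{-1/q}\Big(\frac{S_0}\epsilon+S_1\Big)\le\theta,\qquad21\eta w\bar H\iota\le\Delta.\tag{13}$$

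**Slow variation.** The update gives $1-\lambda\|x_{t+1}\|\ge(1-\eta\lambda)(1-\lambda\|x_t\|)$. As in Yu et al., it follows that $\lambda\|x_t\|\le\frac23$ and $\|x_{t+1}-x_t\|\le2\eta$ for $t\le T$. Lemma 4(i), applied at either endpoint, yields on every trajectory
$$\|\nabla_{t+1}-\nabla_t\|_\star\le\frac\theta w\min\{H_t,H_{t+1}\},\qquad H_t\le(1+\theta/w)^{|t-s|}H_s.\tag{14}$$

**Error decomposition.** Split $\{1,\dots,T\}$ into consecutive blocks $I_j=[s_j,t_j]$, $j\ge1$, of length $w$. The last block may be shorter. Let $c_{t,t}=\omega$, and let $c_{t,k}=(1-\omega)\beta^{t-1-k}/w$ for $k<t$.

Unrolling the momentum as in Cutkosky and Mehta (2020) gives $d_t-\nabla_t=b_t+\sum_{j\ge0}z_t^j$, where
$$b_t=-(1-\omega)\sum_{k<t}\beta^{t-1-k}(\nabla_{k+1}-\nabla_k),\qquad z_t^0=(1-\omega)\beta^{t-1}(m_0-\nabla_1),\qquad z_t^j=\sum_{k\in I_j,\,k\le t}c_{t,k}\xi_k.$$
By (14),
$$\|b_t\|_\star\le\frac\theta wH_t\sum_{i\ge0}\big(\beta(1+\theta/w)\big)^i\le2\theta H_t.$$

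The inner product $\langle\nabla_t,\operatorname{sgn}(d_t)\rangle$ is at least $\|\nabla_t\|_\star-2\|d_t-\nabla_t\|_\star$, and it is also at least $-\|\nabla_t\|_\star$. Weight decay costs at most $\frac23\eta\|\nabla_t\|_\star$. The remainder in (11) is at most $\eta\theta H_t$. Therefore
$$f(x_{t+1})\le f(x_t)-\eta\Big[\frac{\|\nabla_t\|_\star}3-5\theta H_t-2\sum_{j\ge0}\min\{H_t,\|z_t^j\|_\star\}\Big].\tag{15}$$

**Noise in one block.** For $I\subseteq I_j$ and deterministic weights $|c_k|\le1$, we claim that
$$\mathbb E\Big[\Big\|\sum_{k\in I}c_k\xi_k\Big\|_\star\,\Big|\,\mathcal F_{s_j-1}\Big]\le6|I|^{1/p}(S_0+2S_1H_{s_j})\le\frac\theta5\,|I|^{1/p}w^{1/q}H_{s_j}.\tag{16}$$
For vectors, apply (12) conditionally to each coordinate, and note that by (14)
$$\sum_i\max_{k\in I_j}|\nabla_{k,i}|\le\|\nabla_{s_j}\|_1+\sum_{s_j\le k<t_j}\|\nabla_{k+1}-\nabla_k\|_1\le2H_{s_j}.$$
For matrices, apply (12) in the Euclidean norm $\sqrt{S_0}\|\cdot\|_{\mathbf V^{-1}}$, which dominates the nuclear norm, and use $H_k\le2H_{s_j}$. The second inequality in (16) follows from (13).

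Define the $\mathcal F_{t_j}$-measurable variable
$$Y_j=\frac1w\sum_{t\in I_j}\|z_t^j\|_\star+\Big\|\frac1w\sum_{k\in I_j}\beta^{t_j-k}\xi_k\Big\|_\star.$$
In $z_t^j$, treat the term $k=t$ separately and use $\omega\le3w^{-1/q}$. By (16), each $\|z_t^j\|_\star$ with $t\in I_j$ has conditional mean at most $\frac45\theta H_{s_j}$. The last term of $Y_j$ has conditional mean at most $\frac15\theta H_{s_j}$. Hence
$$\mathbb E[Y_j\mid\mathcal F_{s_j-1}]\le\theta H_{s_j}.\tag{17}$$
Also put $Y_0=\|m_0-\nabla_1\|_\star$. Lemma 4(ii) and (16) give $\mathbb EY_0\le w\bar H$ for either initialization.

**Logarithmic damage.** Let $D_j=\sum_{t\le T}\min\{\bar H,\|z_t^j\|_\star\}$. For $y\ge0$ we have $\min\{1,y\}\le\frac{2y}{1+y}\le2\log(1+y)$. Since $\beta\le e^{-1/w}$,
$$\sum_{i\ge0}\min\{1,\beta^iy\}\le2\log(1+y)+\int_0^\infty\frac{2ye^{-s/w}}{1+ye^{-s/w}}\,ds\le4w\log(1+y).$$
For $j\ge1$, the times $t\in I_j$ contribute at most $w\min\{\bar H,Y_j\}$ to $D_j$. For $t>t_j$ we have $\|z_t^j\|_\star\le\beta^{t-1-t_j}Y_j$. Consequently
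$$D_0\le4w\bar H\log(1+Y_0/\bar H),\qquad D_j\le6w\bar H\log(1+Y_j/\bar H)\quad(j\ge1).$$

By (17), the products $\prod_{j=1}^J(1+Y_j/\bar H)\exp(-\theta H_{s_j}/\bar H)$ form a nonnegative supermartingale starting at $1$. By Ville's inequality, they stay below $2/\delta$ with probability at least $1-\delta/2$. By Markov's inequality, $Y_0\le2w\bar H/\delta$ with the same probability. So with probability at least $1-\delta$, simultaneously for all $J$,
$$\sum_{j=0}^JD_j\le6\theta w\sum_{j=1}^JH_{s_j}+10w\bar H\iota.\tag{18}$$

**Induction.** Work on the event (18). Suppose that $f(x_t)-f^*\le3\Delta$ for all $t\le t'$, which holds for $t'=1$. By Lemma 4(ii), $H_t\le\bar H$ for these $t$.

Let $I_J$ be the block containing $t'$. The earlier blocks have full length, so (14) gives
$$w\sum_{j=1}^JH_{s_j}\le2\sum_{t\le t'}H_t+w\bar H.$$
Sum (15) over $t\le t'$ and insert (18):
$$f(x_{t'+1})-f^*\le\Delta-\eta\sum_{t\le t'}\Big(\frac{\|\nabla_t\|_\star}3-29\theta H_t\Big)+21\eta w\bar H\iota.$$
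Now use $29\theta\le\frac1{12}$, $\ \eta T\epsilon=12\Delta$ and (13) to obtain
$$f(x_{t'+1})-f^*+\frac\eta4\sum_{t\le t'}\|\nabla_t\|_\star\le3\Delta.$$
This closes the induction. At $t'=T$ it gives
$$\frac1T\sum_{t\le T}\|\nabla_t\|_\star\le\frac{12\Delta}{\eta T}=\epsilon.\qquad∎$$
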